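# Sketched Mixing: A Min-Cut Law, up to Logarithms, for Low-Bandwidth Training on High-Dimensional Convex Losses with a Flat Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately any undirected network of bandwidth-limited workers can minimize a smooth convex loss with a flat minimizer. Workers sample the same distribution and share randomness. Flatness means that Gaussian noise of variance $s^2$ per parameter raises the expected loss at the minimizer by at most $Ss^2/2$. When the dimension is large and gradient noise limits the accuracy, the minimax excess loss is
$$\min_U\ \max\Big\{\frac{\sigma D}{\sqrt{N_U}},\ \frac{SD^2}{\lambda(U)}\Big\}.$$
Here $U$ ranges over groups of workers, $N_U$ counts their gradients, $\lambda(U)$ is the smallest cut that splits them, $\sigma^2$ bounds the gradient variance, and $D$ bounds the distance to the minimizer. Cuts are measured in words over the whole run, and the parameter count does not appear. The upper bound uses a non-blocking method in which momentum stays private and only signs of its random projections are broadcast. The lower bound holds for arbitrary interactive protocols, with no restriction on compression or on where gradients are evaluated.

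## 1 Introduction

Training over consumer networks is limited by the volume of data that links can carry. DiLoCo [1] reduces this volume by synchronizing rarely. Factored Gossip DiLoCo [2] hides much of the remaining cost behind computation, but it still transmits all $d$ parameters in each round.

Two observations in [2] suggest that far less should suffice. First, training stability tracks the disagreement between workers' *predictions* much better than the Euclidean distance between their parameters. Second, blocking communication on only the most functionally sensitive parameters recovers most of the stability. This raises a question: *is the bandwidth that training needs set by functional sensitivity rather than by model size, and if so, what can a given network achieve?*

In this paper we answer this question for smooth convex losses. We measure sensitivity by one number $S$, the rate at which Gaussian parameter noise degrades a minimizer. For linear softmax models this degradation is exactly a KL divergence between predictions.

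We first give an algorithm, Sketched Mixing. For accuracies $\varepsilon$ below the noise level of a single gradient, it reaches excess loss $\varepsilon$ on an $L$-smooth loss using all three of the following budgets at once:

- $O(\sigma^2D^2/\varepsilon^2)$ gradients in total;
- $O(\sqrt{LD^2/\varepsilon})$ rounds, with communication overlapping computation;
- a network in which every cut splitting the workers can carry a constant times $SD^2/\varepsilon$ words.

The first two are the costs of accelerated minibatch SGD with unlimited bandwidth. The third is independent of $d$, and can be much less than one copy of the model.

We then prove a converse in high dimension. Up to logarithmic factors, groups separated by thinner cuts cannot pool their gradients, however many such groups there are and however messages are encoded. Together, the two results reduce the minimax error of a network to a minimum-cut computation.

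## 2 Related Work

**Local Steps and Overlap.** Khaled et al. [3] analyze DiLoCo-style outer optimizers. Woodworth et al. [4] find the minimax rate for intermittent communication, up to logarithms. Kluger et al. [5] combine gossip with acceleration under a one-step delay. These works count rounds and let each message contain a full vector.

**Communication Below the Model Size.** The closest algorithm is CORE [6], from which we take shared Gaussian projections. It sends $O(\operatorname{tr}(A)D^2/\varepsilon)$ numbers when gradients are exact and one fixed matrix $A$ dominates every Hessian. Its accelerated version is analyzed for quadratics. We need flatness only at a minimizer, and we obtain acceleration and the optimal number of stochastic gradients together with this communication cost.

Acharya et al. [7] obtain optimal statistical error for Euclidean linear models with $\tilde O(N)$ bits per machine, where $N$ is the sample size. For smooth losses our requirement grows as $\sqrt N$. Compressing a momentum estimator is studied in [8], with a cost that remains proportional to $d$. The link between flat minima and short descriptions goes back to [9, 10].

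**Lower Bounds on Networks.** The closest network result is by Tyurin [11], who characterizes non-convex stochastic optimization under bandwidth constraints up to logarithms. We adopt his use of Gomory–Hu trees and Steiner tree packings. His method sends $d$ coordinates per step. His lower bound covers zero-respecting algorithms with data-independent sparsification, and he leaves general compressors and algorithms open. We prove an unrestricted bound in the convex setting; his non-convex problem is not addressed here.

Unrestricted bounds are known for distributed mean estimation [12]. They cannot give our result, because in mean estimation many thin links can replace one thick link.

**Techniques.** The upper bound builds on anytime averaging with optimism [13, 14], optimism as a correction for delay [15], randomized smoothing [16], and subtractive dithering [17]. The lower bound uses a smoothed maximum of linear functions, due to Nemirovski and used in [18], with a norm term as in [19].

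## 3 Preliminaries

**Objective.** All workers start at $0\in\mathbb R^d$. We write $Z\sim\mathcal N(0,I_d)$, and $C$ denotes an absolute constant that may change between occurrences. The parameters $L,D,\sigma>0$ and $S\ge L$ are known.

- **Assumption 1.** The loss $f$ is convex and $L$-smooth. It has a minimizer $x_*$ with $\|x_*\|\le D$ and value $f_*$.
- **Assumption 2.** An oracle call at $x$ uses fresh randomness and returns $g(x)$, with $\mathbb E g(x)=\nabla f(x)$ and $\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2$.
- **Assumption 3.** For all $s>0$, $\ \mathbb E f(x_*+sZ)-f_*\le Ss^2/2$.

Assumption 3 always holds with $S=dL$. It holds with $S=\sup_x\operatorname{tr}\nabla^2f(x)$ when $f$ is twice differentiable.

For cross-entropy with logits linear in $x$, the excess loss $f(x)-f_*$ equals $\mathrm{KL}(p_{x_*}\|p_x)$ averaged over inputs, where $p_x$ is the predicted distribution. Thus $S$ is a KL counterpart of the Jensen–Shannon sensitivity measured in [2]. With features of norm at most one we can take $S=1$, for any width and vocabulary size.

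**Network.** The network is an undirected graph on $n$ nodes. Node $m$ may make $N_m\ge0$ oracle calls, so routers have $N_m=0$. Write $N_U=\sum_{m\in U}N_m$, and let $N\ge1$ be the total. Over the whole run, link $e$ may carry $c_e\in\mathbb N$ words of $w$ bits in each direction. We assume
$$2^w\ge\Big(2nN\big(1+\textstyle\sum_ec_e\big)\Big)^5, \tag{1}$$
so words of logarithmic length suffice.

For a node set $A$, let $c(A)$ be the total capacity of the links with exactly one end in $A$. Let $\lambda(U)$ be the minimum of $c(A)$ over sets $A$ that contain some but not all of $U$. For a single node, $\lambda(U)=\infty$.

**Protocols.** A protocol runs for at most $2^w$ time slots. In each slot, a node may compute arbitrarily, query the oracle anywhere, and send words that arrive in the next slot. Its decisions may depend on its oracle answers, on the contents and timing of its messages, and on unlimited shared randomness. At the end, every node outputs a point.

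Let $\mathrm{Err}$ be the minimax expected excess loss at a node that the protocol designates in advance. The infimum is over protocols, and the supremum is over instances satisfying Assumptions 1–3.

## 4 Sketched Mixing

We give the update in Section 4.1 and explain in Section 4.2 why its cost does not depend on $d$. Section 4.3 covers overlap and lost messages.

### 4.1 Formulation

Fix a group $U$ of $M$ workers and a number of rounds $R$. In each round, worker $m$ computes $H_m$ gradients and the group produces $k$ bits. Put $b=\sum_mH_m$, and for $r\ge1$ define
$$e_r=\frac{LD^2}{r^2}+\frac{LD^2}{br}+\frac{\sigma D}{\sqrt{br}}+\frac{SD^2}{kr},$$
$$a_r=r^3-(r-1)^3,\qquad \tau_r=\frac{a_r}{r^3},\qquad s_r=\frac{36D}{\sqrt{kr}},\qquad \beta_r=\frac{17000\,r^3e_r}{D^2}.$$
Quantities with index $r\le0$ are zero. We have not optimized the constants.

Worker $m$ keeps a model $y_{m,r}$ and a private momentum buffer $G_{m,r}$. Round $r$ consists of
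$$\theta_{m,r}=-\big(G_{m,r-2}+(a_{r-1}+a_r)\,g_{m,r-2}\big)/\beta_r, \tag{2}$$
$$v_{r,i}=\operatorname{sign}\Big(\sum_{m\in U}\langle u_{r,i},\theta_{m,r}\rangle+\nu_{r,i}\Big)\,u_{r,i},\qquad i=1,\dots,k, \tag{3}$$
$$y_{m,r}=(1-\tau_r)\,y_{m,r-1}+\tau_r\hat z_{m,r},\qquad \hat z_{m,r}=\frac{3D}{|I_{m,r}|}\sum_{i\in I_{m,r}}v_{r,i}, \tag{4}$$
$$g_{m,r}=\frac1b\sum_{h=1}^{H_m}g\big(y_{m,r}+s_rW_{m,r,h}\big),\qquad G_{m,r}=G_{m,r-1}+a_rg_{m,r}. \tag{5}$$

The $u_{r,i}$ are shared independent standard Gaussian vectors. The $W_{m,r,h}$ are independent copies of $W=\sqrt T\,Z$, where $T$ is exponential with mean one and independent of $Z$. The set $I_{m,r}$ lists the signs that reach worker $m$.

Only (3) involves communication. Each sign is computed on a tree connecting $U$, with one word in each direction per edge. The scalar noise $\nu_{r,i}$ is specified in Appendix A.

### 4.2 Why the Dimension Drops Out

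The vector $\hat z_{m,r}$ has error of order $D\sqrt{d/k}$, so a bound through Euclidean distance would depend on $d$. Three features avoid this.

First, we sketch the accumulated momentum afresh in every round. Sketch error is never added to the buffers, and averaging in (4) reduces its variance to $O(D^2/(kr))$ per parameter.

Second, the sketch error affects progress only through the trace of the Hessian (Lemma 2).

Third, that trace can be controlled even far from $x_*$. The exponential variance in $W$ makes the smoothed loss $F_s(x)=\mathbb Ef(x+sW)$ satisfy
$$\operatorname{tr}\nabla^2F_s(x)=\frac{2}{s^2}\big(F_s(x)-f(x)\big)\le\frac2{s^2}\big(F_s(x)-f_*\big).$$
The damage from sketching is therefore proportional to the current excess loss, and it can be absorbed. Flatness is needed only at the comparison point $x_*$.

### 4.3 Non-Blocking Communication and Lost Messages

The signs for round $r$ depend only on gradients from rounds up to $r-2$, so they can be communicated during round $r-1$. The first round's signs depend only on shared randomness. Unlike Mix1 in [2], this introduces a delay of one round. The last term of (2) compensates by predicting the two missing gradients.

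A worker that misses some signs averages the ones it has, and no repair is attempted. Since each $u_{r,i}$ has norm about $\sqrt d$, the workers' parameters can then be very far apart. Theorem 2 bounds their average loss regardless.

## 5 Results

### 5.1 The Min-Cut Law

Define
$$\varepsilon_*=\min_{U:\,N_U>0}\ \max\Big\{\frac{\sigma D}{\sqrt{N_U}},\ \frac{SD^2}{\lambda(U)}\Big\},\qquad J=1+\lfloor\log_2n\rfloor .$$

**Theorem 1.** *Consider any network satisfying (1). Let $S\ge L$, and suppose $\varepsilon_*\le\min\{LD^2,\sigma^2/L\}$.*

*(a) In every dimension, $\mathrm{Err}\le C\varepsilon_*$. This is attained with at most $\sqrt{LD^2/\varepsilon_*}$ rounds of non-blocking communication.*

*(b) If $d\ge CwJ^4SD^2/\varepsilon_*$, then $\mathrm{Err}\ge\varepsilon_*/(CwJ^6)$.*

The condition $\varepsilon_*\le LD^2$ excludes targets that the initial point already meets. The condition $\varepsilon_*\le\sigma^2/L$ says that the target is below the noise level of a single gradient. Appendix D derives the theorem from the next two results.

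### 5.2 Convergence of Sketched Mixing

We view link $e$ as $c_e$ parallel edges.

**Theorem 2.** *Let Assumptions 1–3 hold with $S\ge L$. Suppose $B=kR$ edge-disjoint trees connect $U$, and $2^w\ge MB^5$. Let the sets $I_{m,r}$ be fixed in advance, with $|I_{m,r}|\ge k/2$, but otherwise arbitrary. Then*
$$\sum_{m\in U}\frac{H_m}{b}\,\mathbb Ef(y_{m,R})-f_*\le C\Big(\frac{LD^2}{R^2}+\frac{LD^2}{bR}+\frac{\sigma D}{\sqrt{bR}}+\frac{SD^2}{B}\Big).$$
*If no sign is lost, all models coincide, and the $H_m$ may change between rounds provided they sum to $b$.*

The algorithm does not need to know the loss pattern in advance. The proof is in Appendix B.

### 5.3 A Lower Bound for All Protocols

Let $N(\kappa)=\max\{N_U:\lambda(U)\ge\kappa\}$.

**Theorem 3.** *Consider any network satisfying (1). Let $\kappa\ge1$ be an integer with $d\ge d_0:=163840\,J^4w\kappa$. For every protocol there is an instance satisfying Assumptions 1–3 on which, with probability at least $1/2$, every node's output has excess loss at least*
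$$\frac1{128J^2}\min\Big\{LD^2,\ \frac{SD^2}{d_0},\ \frac{\sigma D}{4\sqrt{J\,N(\kappa)}}\Big\}.$$

The hard loss hides $J$ directions in sequence. A worker that knows nothing about one direction or its successors gets no information about those successors from its gradients. It can learn a direction only from many samples or from many incoming bits. A decomposition of the network into $J$ levels shows that every node eventually lacks both. The proof is in Appendix C.

## 6 Ablations

We now vary the network and the assumptions. The first two examples assume the conditions of Theorem 1.

**Consumer access links.** Let workers connect to a central router through capacities $c_1\ge c_2\ge\cdots$. Then $\varepsilon_*$ is the smaller of $\min_m\sigma D/\sqrt{N_m}$ and
$$\min_j\ \max\Big\{\frac{\sigma D}{\sqrt{N_1+\dots+N_j}},\ \frac{SD^2}{c_j}\Big\}.$$
So it is near-optimal either to use one worker or to admit exactly the workers above a bandwidth threshold. For this network the gap in Theorem 1 is only $O(w)$ (Remark 1).

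**Changing the topology.** Consider $M$ identical workers. A ring with capacity $c$ per link has the same $\varepsilon_*$ as a complete graph with capacity $2c/(M-1)$ per link, whenever the latter is an integer. Their spectral gaps are very different, but the gap plays no role in the bandwidth requirement. Topology does still affect the latency of a round.

**Removing flatness.** With $S=dL$, Assumption 3 is vacuous. Theorem 3 then says that groups separated by cuts below $d/(CwJ^4)$ words cannot pool their gradients, up to logarithmic factors. Some structure beyond smooth convexity is therefore necessary for cooperation at bandwidths far below the model size.

## 7 Conclusion and Future Work

For high-dimensional smooth convex losses in the noise-limited regime, a group can train jointly to accuracy $\varepsilon$ once its cuts carry about $SD^2/\varepsilon$ words. In the worst case, no protocol improves on the resulting rate by more than logarithmic factors. This gives a precise form to the observation in [2] that functional disagreement is the relevant quantity.

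The results are theoretical, and they do not cover non-convex losses or AdamW. We do not determine the minimax error when $d$ is below the threshold in Theorem 1(b), where sending full vectors can be cheaper. Our model also does not charge for latency within a round. Finally, the buffers are private, so we have no guarantee when a worker leaves permanently. Extending the law to changing membership is a natural next step.

## Appendix A. Sketched Mixing: Computing One Sign

Fix $(r,i)$, drop these indices, and put $\Delta=D/\sqrt M$. Take an unused tree and root it at a worker. Shared randomness supplies independent variables $u$, $\zeta_m\sim\mathrm{Unif}[0,1)$ for $m\in U$, and $\nu'\sim\mathcal N(0,9D^2)$.

1. Worker $m$ computes $q_m=\lfloor\langle u,\theta_m\rangle/\Delta+\zeta_m\rfloor$.
2. The nodes add these integers modulo $2^w$ on the way to the root.
3. The root reads the result as $q\in[-2^{w-1},2^{w-1})$ and sends down the sign of $\Delta\big(q-\sum_m(\zeta_m-\frac12)\big)+\nu'$.

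We say that an *overflow* occurs if $|\sum_mq_m|\ge2^{w-1}$. Otherwise $q=\sum_mq_m$.

Given $u$ and the $\theta_m$, the errors $\Delta(q_m-\zeta_m+\frac12)-\langle u,\theta_m\rangle$ are independent and uniform on an interval of length $\Delta$ centered at zero. So with exact integer addition the procedure implements (3), with $\nu$ independent of $u$ and of the past.

The noise $\nu$ is a sum of independent uniform variables and a Gaussian. Its density is therefore smooth, positive, symmetric, log-concave, and at most $1/(3D\sqrt{2\pi})$. Also $\mathbb E|\nu|\le D\sqrt{9+1/12}\le3.02D$.

## Appendix B. Convergence Result and Proof

We use the standard inequality for convex $L$-smooth functions,
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac1{2L}\|\nabla f(x')-\nabla f(x)\|^2. \tag{6}$$

**Lemma 1 (Smoothing).** *For $s>0$, the function $F_s(x)=\mathbb Ef(x+sW)$ is convex, $L$-smooth, twice continuously differentiable, and at least $f$. Moreover:*

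*(a) $F_s(x_*)-f_*\le Ss^2/2$.*

*(b) $\operatorname{tr}\nabla^2F_s(x)\le2(F_s(x)-f_*)/s^2$.*

*(c) $\mathbb E\|\nabla f(x+sW)-\nabla F_s(x)\|^2\le2L(F_s(x)-f_*)$.*

*(d) For $s'\ge s$,*
$$F_{s'}(x')\ge F_s(x)+\langle\nabla F_s(x),x'-x\rangle+\tfrac1{2L}\|\nabla F_{s'}(x')-\nabla F_s(x)\|^2 .$$

*Proof.* Averaging preserves convexity and smoothness, and Jensen's inequality gives $F_s\ge f$. The Hessian of $F_s$ is the convolution of the bounded weak Hessian of $f$ with a probability density, so it is continuous.

Part (a) follows from Assumption 3 and $\mathbb ET=1$.

For (b), let $\psi(t,x)=\mathbb Ef(x+\sqrt tZ)$. Then $\partial_t\psi=\frac12\operatorname{tr}\nabla^2\psi$ and $F_s=\int_0^\infty s^{-2}e^{-t/s^2}\psi\,dt$. Integrating by parts in $t$ gives $\frac12\operatorname{tr}\nabla^2F_s=(F_s-f)/s^2$.

For (c), the variance is at most $\mathbb E\|\nabla f(x+sW)-\nabla f(x)\|^2$. By (6) and $\mathbb EW=0$, this is at most $2L(F_s(x)-f(x))$.

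For (d), apply (6) to $x+sW$ and $x'+s'W$, take expectations, and use Jensen's inequality on the squared norm. The remaining term is $(s'-s)\,\mathbb E\langle\nabla f(x+sW)-\nabla f(x),W\rangle$, which is nonnegative because $\nabla f$ is monotone. ∎

**Lemma 2 (One sign).** *Fix $\theta$, let $v=\operatorname{sign}(\langle u,\theta\rangle+\nu)\,u$, and define*
$$\Psi(\theta)=3D\,\mathbb E\big[|\langle u,\theta\rangle+\nu|-|\nu|\big].$$

*(a) $\Psi$ is convex and $1$-smooth, with $\Psi(0)=0$, $\nabla\Psi(\theta)=3D\,\mathbb Ev$, and $\Psi(\theta)\ge2D\|\theta\|-10D^2$.*

*(b) Every convex $C^2$ function $\phi$ with bounded Hessian satisfies*
$$\mathbb E\langle\nabla\phi(v),v-\mathbb Ev\rangle\le\mathbb E\operatorname{tr}\nabla^2\phi(v).$$

*Proof.* Let $P$ be the distribution function of $\nu$.

(a) Differentiation gives the gradient formula and
$$\nabla^2\Psi(\theta)=6D\,\mathbb E\big[P'(\langle u,\theta\rangle)uu^\top\big].$$
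This matrix lies between $0$ and $I$ by the density bound. Jensen's inequality in $\nu$ gives $\Psi(\theta)\ge3D(\sqrt{2/\pi}\,\|\theta\|-3.02D)$, which implies the last claim.

(b) By symmetry of $u$ and $\nu$, the density of $v$ is $2P(\langle\theta,v\rangle)$ times the standard Gaussian density. Since $P$ is log-concave, $\chi=(P'/P)(\langle\theta,v\rangle)$ is a nonincreasing function of $\langle\theta,v\rangle$. Integration by parts gives
$$\mathbb E\langle\nabla\phi(v),v\rangle=\mathbb E\operatorname{tr}\nabla^2\phi(v)+\mathbb E\big[\langle\nabla\phi(v),\theta\rangle\chi\big],\qquad\mathbb Ev=\theta\,\mathbb E\chi .$$
It remains to show that $\operatorname{Cov}(\langle\nabla\phi(v),\theta\rangle,\chi)\le0$. This is trivial if $\theta=0$. Otherwise, condition on the component of $v$ orthogonal to $\theta$, which is independent of $\langle\theta,v\rangle$. By convexity, $\langle\nabla\phi(v),\theta\rangle$ is then nondecreasing in $\langle\theta,v\rangle$. A nondecreasing and a nonincreasing function of one variable have nonpositive covariance. ∎

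**Proof of Theorem 2.** Steps 1–4 assume exact integer addition, and Step 5 handles overflow.

Let $g_r,G_r,\theta_r$ denote sums over workers, and write $F_r=F_{s_r}$ and $z_r=\nabla\Psi(\theta_r)$. Put
$$p_{m,r}=\nabla F_r(y_{m,r}),\qquad p_r=\sum_m\frac{H_m}bp_{m,r},\qquad\delta_r=\sum_m\frac{H_m}b\,\mathbb EF_r(y_{m,r})-f_*,$$
$$Y_r=\mathbb E\|p_r-p_{r-1}\|^2,\qquad \xi_r=g_r-p_r,\qquad V_r=\mathbb E\|\xi_r\|^2 .$$
The $\delta_r$ are finite because the models have Gaussian tails. The $\xi_r$ are martingale differences, and Lemma 1(c) gives
$$V_r\le(\sigma^2+2L\delta_r)/b. \tag{7}$$
If no sign is lost, the models coincide and the weights $H_m/b$ drop out of these definitions. The proof then applies unchanged when the $H_m$ vary with $r$.

We repeatedly use three facts: $a_r\le3r^2$, $\tau_r\le3/r$, and $r^2e_r$ is nondecreasing.

*Step 1: from loss to regret.* By (4),
$$(r-1)^3(y_{m,r}-y_{m,r-1})=a_r(\hat z_{m,r}-y_{m,r}).$$
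Multiply Lemma 1(d), taken at $x=y_{m,r}$ and $x'=y_{m,r-1}$, by $(r-1)^3$. Add $a_r$ times the convexity inequality for $F_r$ between $y_{m,r}$ and $x_*$. This gives
$$\begin{aligned}&r^3\big(F_r(y_{m,r})-f_*\big)-(r-1)^3\big(F_{r-1}(y_{m,r-1})-f_*\big)\\&\quad\le a_r\langle p_{m,r},\hat z_{m,r}-x_*\rangle+a_r\big(F_r(x_*)-f_*\big)-\frac{(r-1)^3}{2L}\|p_{m,r}-p_{m,r-1}\|^2,\end{aligned}\tag{8}$$
where terms multiplied by $(r-1)^3$ are absent for $r=1$.

Condition on the signs and gradients of rounds before $r$. Then $\theta_r$ is fixed and the $v_{r,i}$ are independent. Let $k'=|I_{m,r}|\ge k/2$. Each received $v_{r,i}$ enters $y_{m,r}$ with coefficient $3D\tau_r/k'$. Apply Lemma 2(b) to $F_r(y_{m,r})$ as a function of each received vector in turn, and then use Lemma 1(b):
$$a_r\,\mathbb E\langle p_{m,r},\hat z_{m,r}-z_r\rangle\le\frac{9D^2a_r\tau_r}{k'}\,\mathbb E\operatorname{tr}\nabla^2F_r(y_{m,r})\le\frac{r^2}4\,\mathbb E\big[F_r(y_{m,r})-f_*\big].$$

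Lemma 1(a) gives $F_r(x_*)-f_*\le648e_r$, and $\sum_{j\le r}j^2e_j\le r^3e_r$. Average (8) over workers and sum over rounds. Using Jensen's inequality and $(j-1)^3\ge j^3/8$ for $j\ge2$, we obtain
$$r^3\delta_r\le\mathbb E\sum_{j\le r}a_j\langle g_j,z_j-x_*\rangle+1944\,r^3e_r+\frac14\sum_{j\le r}j^2\delta_j-\sum_{j=2}^r\frac{j^3Y_j}{16L}. \tag{9}$$

*Step 2: the regret.* Let $\Gamma_j(G)=\beta_j\Psi(-G/\beta_j)$ and $\tilde G_j=-\beta_j\theta_j$. The function $\Gamma_j$ is convex and $1/\beta_j$-smooth, with gradient $-z_j$ at $\tilde G_j$. Expand around $\tilde G_j$, bounding $\Gamma_j(G_j)$ above by smoothness and $\Gamma_j(G_{j-1})$ below by convexity. This gives
$$a_j\langle g_j,z_j\rangle\le\Gamma_j(G_{j-1})-\Gamma_j(G_j)+\frac{\|G_j-\tilde G_j\|^2}{2\beta_j}.$$
Since $\Psi$ is convex with $\Psi(0)=0$ and $\beta_j$ increases, we have $\Gamma_j\le\Gamma_{j-1}$ for $j\ge2$. The sum therefore telescopes. By Lemma 2(a) and $\|x_*\|\le D$,
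$$\sum_{j\le r}a_j\langle g_j,z_j-x_*\rangle\le10\beta_rD^2-D\|G_r\|+\sum_{j\le r}\frac{\|G_j-\tilde G_j\|^2}{2\beta_j}. \tag{10}$$

*Step 3: the prediction error.* By (2), $G_j-\tilde G_j$ is the sum of
$$a_j(p_j-p_{j-1})+(a_j+a_{j-1})(p_{j-1}-p_{j-2})\quad\text{and}\quad a_j\xi_j+a_{j-1}\xi_{j-1}-(a_j+a_{j-1})\xi_{j-2}.$$
Put $\omega_j=jD^2/e_j$. Since $a_{j-1}\le a_j$ and the $\xi_j$ are orthogonal in expectation,
$$\frac{\mathbb E\|G_j-\tilde G_j\|^2}{2\beta_j}\le\frac{9\omega_j}{17000}\big(5Y_j+5Y_{j-1}+V_j+V_{j-1}+4V_{j-2}\big).$$
We have $\omega_{j+1}\le8\omega_j$ and $\omega_{j+2}\le27\omega_j$, and $9\cdot117/17000\le1/16$. The sum over $j\le r$ is therefore at most $\frac1{16}\sum_{j\le r}\omega_j(Y_j+V_j)$.

The first three terms of $e_j$ give, respectively,
$$\omega_j\le j^3/L,\qquad\omega_j\le bj^2/L,\qquad\omega_j\sigma^2/b\le j^2e_j .$$
So (7) implies $\omega_jV_j\le j^2e_j+2j^2\delta_j$. Smoothness and $F_1\ge f_*$ give $Y_1\le2L\delta_1$, so $\omega_1Y_1\le2\delta_1$. Hence
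$$\sum_{j\le r}\frac{\mathbb E\|G_j-\tilde G_j\|^2}{2\beta_j}\le\sum_{j=2}^r\frac{j^3Y_j}{16L}+\frac{r^3e_r}{16}+\frac14\sum_{j\le r}j^2\delta_j. \tag{11}$$

*Step 4: closing the recursion.* Combining (9)–(11), with $C_0=172000$, gives
$$r^3\delta_r+D\,\mathbb E\|G_r\|\le C_0r^3e_r+\frac12\sum_{j\le r}j^2\delta_j .$$
Let $\alpha=\max_{j\le R}\delta_j/e_j$. The last sum is at most $\alpha r^3e_r$, so $\alpha\le C_0+\alpha/2$. Consequently
$$\delta_r\le2C_0e_r,\qquad\mathbb E\|G_r\|\le21\beta_rD. \tag{12}$$
Since $f\le F_R$, this proves the theorem for exact addition.

*Step 5: finite words.* We have $\theta_1=\theta_2=0$. For $r\ge3$, we have $(a_r+a_{r-1})/a_{r-2}\le26$ and $a_{r-2}g_{r-2}=G_{r-2}-G_{r-3}$. Thus (12) gives $\mathbb E\|\theta_r\|\le CD$.

Since $|\sum_mq_m|\le|\langle u,\theta_r\rangle|/\Delta+M$, Markov's inequality bounds the probability of any overflow by $CMB2^{-w}\le CB^{-4}$. Outside that event, the actual execution equals the exact one.

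In every execution, $y_{m,R}=\sum_{r,i}\pm\alpha_{r,i}u_{r,i}$, where the $\alpha_{r,i}\ge0$ are deterministic and sum to $3D$. For each fixed choice of signs, this sum is distributed as $tZ$ with $t\le3D$.

The function $\sqrt{f-f_*}$ is $\sqrt{L/2}$-Lipschitz. By this, Assumption 3 and $S\ge L$, its mean at $tZ$ is at most $CD\sqrt S$. Gaussian concentration and a union bound over the $2^B$ sign choices give
$$\mathbb E\big(f(y_{m,R})-f_*\big)^2\le C(SD^2B)^2 .$$
By Cauchy–Schwarz, the overflow event contributes at most $CSD^2/B$ to the expected excess loss. ∎

## Appendix C. Lower Bound and Proof

We use the Gomory–Hu theorem [20]. Every undirected capacitated graph has a weighted tree on the same nodes with two properties. Removing a tree edge defines a cut whose capacity in the graph equals that edge's weight. The minimum cut between any two nodes equals the smallest weight on their tree path.

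**Lemma 3 (Levels).** *The nodes can be partitioned into classes, each with a level in $\{1,\dots,J\}$, such that every class $X$ has the following properties:*

*(a) $N_X\le N(\kappa)$.*

*(b) There is a set $A_X\supseteq X$ with $c(A_X)<2\kappa$, in which every node outside $X$ has a smaller level than $X$.*

*Proof.* Contract all Gomory–Hu edges of weight at least $\kappa$, and call the resulting vertices classes. Each class has $\lambda(X)\ge\kappa$, which gives (a).

Root the contracted tree. Give $X$ the level $1+\lfloor\log_2t_X\rfloor$, where $t_X$ counts the classes in its subtree. Levels do not increase from parent to child, and at most one child has the same level as its parent.

Let $A_X$ consist of the nodes in the subtree of $X$, with the subtree of that child removed if it exists. Each of these two subtrees has cut capacity below $\kappa$, so $c(A_X)<2\kappa$. All other classes in $A_X$ have smaller levels. ∎

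Write $\ell(m)$ for the level of node $m$.

**The instance.** The loss and the noise involve only the first $d_0$ coordinates, so we identify each point with its projection onto them. Split these coordinates into $J$ blocks of size $d_1=d_0/J$. Let $v_j$ be supported on block $j$, with independent uniform entries $\pm1/\sqrt{d_1}$. The $v_j$ are independent and orthonormal. Set
$$\rho=\frac1{64J^{3/2}},\qquad\gamma=8\rho D,\qquad\mu=\min\Big\{L,\ \frac S{d_0},\ \frac\sigma{4D\sqrt{JN(\kappa)}}\Big\},\qquad K=\frac{\mu\gamma}4 .$$
For $1\le i\le J$, define
$$h_i(x)=K\max\Big\{\|x\|-D,\ \max_{j\le i}\big(\langle v_j,x\rangle-j\gamma\big)\Big\},\qquad f_i(x)=\min_p\Big\{h_i(p)+\frac\mu2\|p-x\|^2\Big\}.$$

The function $h_i$ is convex and $K$-Lipschitz. We use these standard properties of its Moreau envelope $f_i$:

- It is convex and $\mu$-smooth, with the same minimizers and minimum value as $h_i$.
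- The minimizing point $p$ lies within $K/\mu=\gamma/4$ of $x$, and $\nabla f_i(x)=\mu(x-p)$ has norm at most $K$.
- It satisfies $f_i\ge h_i-K^2/(2\mu)=h_i-K\gamma/8$.

Take $f=f_J$, with oracle noise $\mathcal N(0,\sigma^2I_{d_0}/d_0)$. Since $h_J$ is coercive and $h_J(0)<0$, a minimizer exists and has norm at most $D$. Smoothness gives $\mathbb Ef(x_*+sZ)-f_*\le\mu d_0s^2/2\le Ss^2/2$. So Assumptions 1–3 hold.

Call a point $x$ *$i$-uninformed* if $|\langle v_j,x\rangle|\le\rho\|x\|$ for all $j\ge i$.

**Lemma 4 (Uninformed points).** *If $x$ is $i$-uninformed for some $i\le J$, then $\nabla f(x)=\nabla f_i(x)$ and $f(x)-f_*\ge\mu D^2/(128J^2)$.*

*Proof.* Let $\|p-x\|\le\gamma/4$ and $j>i$. If $\|x\|\le2D$, then
$$\big(\langle v_j,p\rangle-j\gamma\big)-\big(\langle v_i,p\rangle-i\gamma\big)\le4\rho D+\gamma/2-\gamma=0 .$$
If $\|x\|>2D$, then
$$\big(\langle v_j,p\rangle-j\gamma\big)-\big(\|p\|-D\big)\le D-(1-\rho)\|x\|\le0 .$$
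Thus $h_J=h_i$ on this ball. It contains the minimizing points in the definitions of both $f_J(x)$ and $f_i(x)$, so those points coincide, and so do the gradients.

For the second claim, evaluate $h_J$ at $-\frac D{2\sqrt J}\sum_jv_j$ to get $f_*\le-KD/(2\sqrt J)$. If $\|x\|\ge D$, then $h_J(x)\ge0$. Otherwise the $J$-th linear piece gives $h_J(x)\ge-K(\rho D+J\gamma)$. In both cases,
$$f(x)-f_*\ge K\Big(\frac D{2\sqrt J}-\rho D-J\gamma-\frac\gamma8\Big)\ge\frac{KD}{4\sqrt J}=\frac{\mu D^2}{128J^2}.\qquad∎$$

**Proof of Theorem 3.** Define the *truncated execution* by giving node $m$ noisy gradients of $f_{\ell(m)}$ in place of $f$. It uses the same noise and shared randomness as the true execution.

Say that node $m$ *escapes* if one of its queries, or its output, is not $\ell(m)$-uninformed. If no node escapes in the truncated execution, then Lemma 4 and induction over time show that the two executions are identical. Every output then has the claimed excess loss. It remains to bound the probability of an escape in the truncated execution.

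*Fixing the incoming messages.* Fix a class $X$ of level $i$. Each word that a link could carry into $A_X$ is either unused or described by a time slot and a value. The number of possible incoming histories is therefore at most
$$(2^{2w}+1)^{c(A_X)}\le2^{6w\kappa}.$$

For a fixed history $\pi$, run the nodes of $A_X$ alone, feeding them $\pi$ and enforcing their oracle budgets. Let $E_\pi$ be the event that a node of $X$ escapes in this run. If a node of $X$ escapes in the truncated execution, then $E_\pi$ holds for the history that actually arrived. So the escape probability is at most $\sum_\pi\mathbb P(E_\pi)$.

*Removing the signal from the samples.* Let $\mathbb Q$ be the law of the same isolated run when the oracle answers in $X$ are pure noise. All other nodes of $A_X$ have level below $i$. Under $\mathbb Q$, the run is therefore independent of $v_i,\dots,v_J$.

Put $t=d_1\rho^2=40w\kappa$. There are at most $N+n$ queries and outputs, so Hoeffding's inequality gives
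$$\mathbb Q(E_\pi)\le2J(N+n)e^{-t/2}.$$

Condition on the directions, the shared randomness and the noise outside $X$. Under $\mathbb P$, each of the at most $N(\kappa)$ answers in $X$ is Gaussian, with a mean of norm at most $K$ determined by the earlier answers. Each answer multiplies the second moment of the likelihood ratio by at most $\exp(K^2d_0/\sigma^2)$. Since $K=2\mu\rho D$, the choice of $\mu$ gives
$$\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\big]\le\exp\big(N(\kappa)K^2d_0/\sigma^2\big)\le e^{t/4}.$$
By Cauchy–Schwarz, $\mathbb P(E_\pi)\le\sqrt{2J(N+n)}\,e^{-t/8}$.

*Summing.* By (1), $n\sqrt{2J(N+n)}\le2^{w-1}$. Summing over histories and over at most $n$ classes, the probability of any escape is at most
$$2^{w-1}\,2^{6w\kappa}\,e^{-5w\kappa}\le\tfrac12 .$$
This probability is averaged over $v_1,\dots,v_J$, so the same bound holds for some fixed choice of them. ∎

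**Remark 1 (Fewer levels).** The proof works with any $J\le n$ for which the conclusion of Lemma 3 holds. In a star, make each leaf of capacity below $\kappa$ a class of level 1, with $A_X=X$. The remaining nodes form one class of level 2, with $A_X$ the whole network. Thus $J=2$ suffices for any number of workers.

## Appendix D. Proof of the Min-Cut Law

We use Lau's theorem [21]: if $\lambda(U)\ge26B$ in an undirected multigraph, then the multigraph contains $B$ edge-disjoint trees that each connect $U$.

**Proof of Theorem 1(a).** Let $U$ attain $\varepsilon_*$. Since $\varepsilon_*\le\sigma^2/L$ and $S\ge L$,
$$N_U\ge\frac{\sigma^2D^2}{\varepsilon_*^2}\ge\frac{LD^2}{\varepsilon_*},\qquad\lambda(U)\ge\frac{SD^2}{\varepsilon_*}\ge\frac{LD^2}{\varepsilon_*}. \tag{13}$$

If $U$ is a single node, it runs accelerated SGD, whose error is at most $C(LD^2/N_U^2+\sigma D/\sqrt{N_U})\le C\varepsilon_*$ [22].

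Otherwise let $R=\lfloor\sqrt{LD^2/\varepsilon_*}\rfloor$. If $R<26$, the initial point has excess loss at most $LD^2/2\le338\varepsilon_*$.

If $R\ge26$, then (13) gives $\lambda(U)\ge26R$ and $N_U\ge R$. Set
$$k=\lfloor\lambda(U)/(26R)\rfloor\ge1,\qquad b=\lfloor N_U/R\rfloor\ge1,$$
and divide $bR$ of the group's oracle calls into $R$ rounds of $b$ calls. Lau's theorem supplies $B=kR\ge\lambda(U)/52$ trees. Condition (1) ensures that $2^w\ge MB^5$ and that there are enough time slots.

Apply Theorem 2 with no lost signs. Since $bR\ge N_U/2$, each of its four terms is at most $C\varepsilon_*$ by (13) and the choice of $R$. ∎

**Proof of Theorem 1(b).** Take $\kappa=\lfloor SD^2/\varepsilon_*\rfloor+1$. Since $\varepsilon_*\le LD^2\le SD^2$, we have $\kappa\le2SD^2/\varepsilon_*$, so the hypothesis on $d$ gives $d\ge d_0$.

Every group with $\lambda(U)\ge\kappa$ has $SD^2/\lambda(U)<\varepsilon_*$. The definition of $\varepsilon_*$ then forces $\sigma D/\sqrt{N(\kappa)}\ge\varepsilon_*$.

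The three terms in the minimum of Theorem 3 are therefore at least $\varepsilon_*$, $\varepsilon_*/(CwJ^4)$ and $\varepsilon_*/(4\sqrt J)$, respectively. Hence $\mathrm{Err}\ge\varepsilon_*/(CwJ^6)$. ∎
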